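# The 1/α Law for a Simple Perceptron that Learns a Narrow Reversed Wedge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a simple perceptron without threshold, trained off-line on $P=\alpha N$ Gaussian examples by the minimum-error or the Gibbs algorithm. The teacher is any rule depending on a fixed number of directions whose optimal overlap with the student is a unique, non-degenerate, interior minimum of the generalization error. For $1\ll\alpha\ll N/\log N$ and temperatures $o(\sqrt\alpha)$, we prove that the excess generalization error is asymptotic to $C/\alpha$, with $C$ in closed form. For a reversed-wedge teacher narrower than the critical width, this disproves the replica-symmetric prediction $\alpha^{-2/3}$. The constant comes from a spherical spin glass with full replica symmetry breaking.

## 1 Introduction

A central question in learning from examples is how fast a student approaches its best possible performance when it cannot reproduce the teacher. The reversed-wedge teacher is a standard test case [3]. For this teacher, Inoue, Nishimori and Kabashima [1] predicted that the minimum-error algorithm has excess error of order $\alpha^{-1}$ for a wide wedge and $\alpha^{-2/3}$ for a narrow one. They concluded that narrow wedges are harder to learn. We show that the second exponent is also $1$, and we determine the coefficient for a general class of teachers.

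In our model the input $\mathbf x$ is standard Gaussian in $\mathbb R^N$. The teacher has $k$ orthonormal weight vectors $\mathbf J^0_1,\dots,\mathbf J^0_k$, with $k$ fixed. The conditional law of its output $y=\pm1$ is a fixed measurable function of $v=(\mathbf J^0_l\cdot\mathbf x)_{l\le k}$. The reversed wedge of width $a$ is the case $k=1$, $y=\operatorname{sign}[v(a^2-v^2)]$.

The student is a unit vector $\mathbf J$, which errs when $y\,\mathbf J\cdot\mathbf x\le0$. Its generalization error depends only on the overlap $R=(\mathbf J^0_l\cdot\mathbf J)_{l\le k}$:
$$\epsilon_g=E(R)=\mathbb E\,\Phi(-y\,t\cdot v),\qquad t=\frac{R}{\sqrt{1-|R|^2}}.\tag{1}$$
Here $\Phi$ is the standard normal distribution function, and we write $\varphi=\Phi'$. The function $E$ is smooth for $|R|<1$ and continuous on the closed ball. Its minimum is $\epsilon_{\min}$.

Let $\mathcal E(\mathbf J)$ be the number of errors on $P=\alpha N$ independent examples. The Gibbs algorithm draws $\mathbf J$ with density proportional to $e^{-\beta\mathcal E(\mathbf J)}$ on the sphere. By $\beta=\infty$ we mean the minimum-error algorithm, which may return any minimizer of $\mathcal E$. We write $\hat R$ for the overlap of the trained student. All limits are taken along sequences with
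$$N\to\infty,\qquad \alpha\to\infty,\qquad \frac{\alpha\log N}{N}\to0,\qquad \beta\sqrt\alpha\to\infty.\tag{2}$$
By a diagonal argument, this covers the usual limit $N\to\infty$ followed by $\alpha\to\infty$, at any fixed $\beta\in(0,\infty]$.

**Assumption (I).** Exactly one minimizer $R_*$ of $E$ has smallest norm. It satisfies $|R_*|<1$, and $\Lambda=\nabla^2E(R_*)$ is positive definite.

Since $E(-R)=1-E(R)$, the Hessian vanishes at $0$, so $R_*\ne0$. For $r=|R|^2<1$ define
$$x_0=\frac{r+\sqrt{r^2+8}}4,\qquad \kappa=\Big(\frac{x_0}{2\pi(1-x_0^2)^{3/2}}\Big)^{1/2}.\tag{3}$$

**Theorem 1.** *Under (I) and (2), with $\kappa$ evaluated at $R_*$, we have in probability*
$$\sqrt\alpha\,(\hat R-R_*)\to-\kappa\,\Lambda^{-1}R_*,\qquad \alpha\,(\epsilon_g-\epsilon_{\min})\to\frac{\kappa^2}{2}\,R_*\cdot\Lambda^{-1}R_*.$$

In Section 2 we show that the least training error at overlap $R$ is $E(R)-e(R)/\sqrt\alpha+o(\alpha^{-1/2})$, with $e$ explicit. Minimizing the first two terms suggests Theorem 1. It does not prove it, because the minimum is decided at order $1/\alpha$, below the error term. The main work, in Section 3, is to show that the expansion may be differentiated. Section 4 derives the learning curves.

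## 2 Off-line learning

Put $n=N-k$ and write $\mathbf J=(R,\sqrt{1-|R|^2}\,w)$ with $w\in S^{n-1}$. Let $\mathbf x^\perp$ be the part of the input orthogonal to the teacher's vectors. Then $z=y\mathbf x^\perp$ is standard Gaussian and independent of $(v,y)$. For $|R|<1$ the student errs exactly when
$$w\cdot z\le\theta,\qquad\theta=-y\,t\cdot v.$$
Let $\mu_t$ be the law of the threshold $\theta$. Define
$$h_\theta(u)=\Phi(\theta)-\mathbf 1\{u\le\theta\},\qquad M(H)=\frac1\beta\log\int e^{\beta H(w)}dw,$$
where $dw$ is the uniform probability measure and $M(H)=\max H$ for $\beta=\infty$. The free energy at overlap $R$ is $L(R)=-M(-\mathcal E)$, with $\mathcal E$ regarded as a function of $w$. For $|R|<1$,
$$L(R)=\sum_i\Phi(\theta_i)-M(H),\qquad H(w)=\sum_ih_{\theta_i}(w\cdot z_i).\tag{4}$$

We write $\eta(\rho)$ for a quantity that is independent of $N$ and tends to $0$ with $\rho$. The Gaussian and contraction inequalities used below can be found in [8].

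We also use the maximal inequality for VC-type classes [7]. Suppose that a uniformly bounded class has $L^2$ covering numbers at most $(C/\varepsilon)^{CN}$ under every probability measure. If its members satisfy $\mathbb Eg^2\le C\rho$, with $0<\rho\le1$, then
$$\mathbb E\sup_g\Big|\sum_{i\le P}(g_i-\mathbb Eg)\Big|\le C\sqrt{NP\rho\log(2/\rho)}+CN\log(2/\rho).\tag{5}$$
Here $g_i$ is the value of $g$ on example $i$. This applies to a fixed bounded monotone function of an arbitrary linear form, to differences of such classes, and to their products with a fixed bounded function. By the bounded differences inequality, the supremum is also $O(\sqrt{NP})$ in $L^2$.

### 2.1 Reduction to a spin glass

Let $c_\theta(q)$ be the covariance of $h_\theta(w\cdot z)$ and $h_\theta(w'\cdot z)$ when $w\cdot w'=q$. By the Hermite expansion, it is a power series in $q$ whose coefficients are non-negative, bounded and continuous in $\theta$. Moreover,
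$$c_\theta(0)=0,\qquad c_\theta'(q)=\frac{e^{-\theta^2/(1+q)}}{2\pi\sqrt{1-q^2}}.\tag{6}$$

For a power series $\xi$ with non-negative coefficients and $\xi(0)=0$, let $G_\xi$ be the centered Gaussian field on $S^{n-1}$ with covariance $\xi(w\cdot w')$. For $\psi$ positive, concave and non-increasing on $[0,1)$, put
$$\mathcal P(\psi;\xi)=\frac12\Big[\xi'(0)\psi(0)+\int_0^1\Big(\xi''\psi+\frac1\psi\Big)dq\Big].$$
The zero-temperature Parisi formula [9, Theorem 1], see also [10], states that for polynomial $\xi$
$$\lim_{n\to\infty}n^{-1/2}\,\mathbb E\max G_\xi=\inf_\psi\mathcal P(\psi;\xi).\tag{7}$$
By rotation invariance, the linear term of $\xi$ plays the role of the external field in [9].

**Lemma 1.** *Let the $\theta_i$ have law $\mu_N$, let $b:\mathbb R\to[0,2]$ be measurable, and put $H=\sum_{i\le P}b(\theta_i)h_{\theta_i}(w\cdot z_i)$. Suppose that $\xi_N=\int b^2c_\theta\,d\mu_N$ converges coefficientwise to $\xi$, with $\xi'(0)>0$. Then*
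$$\mathbb EM(H)/\sqrt{NP}\to\inf_\psi\mathcal P(\psi;\xi).$$
*The same holds for a Poisson number of examples with mean $P(1+o(1))$.*

*Proof.* Poissonization changes $\mathbb EM(H)$ by $O(\sqrt P)$, so we treat a fixed number of examples. By (6),
$$\xi_N(1)-\xi_N(q)\le C\sqrt{1-q}.\tag{8}$$

Let $\mathcal N$ be a $\rho$-net of the sphere with at most $(3/\rho)^n$ points. By (5), the oscillation of $H$ over pairs at distance at most $\rho$ has mean at most $(\eta(\rho)+o(1))\sqrt{NP}$. A cap of radius $\rho$ has measure at least $(\rho/3)^n$, and $n/\beta=o(\sqrt{NP})$. Hence $\mathbb E|M(H)-\max_{\mathcal N}H|$ obeys a bound of the same form.

Next we use Lindeberg's replacement method, as in [11]. Let $Y$ be one summand of $H$, or a copy of $G_{\xi_N}$. For any average $\langle\cdot\rangle$ on $\mathcal N$ independent of $Y$, and $0<\lambda\le1$,
$$\lambda^{-1}\mathbb E\log\langle e^{\lambda Y}\rangle=\tfrac\lambda2\,\mathbb E\big(\langle Y^2\rangle-\langle Y\rangle^2\big)+O(\lambda^2).$$
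Indeed, the third derivative of the logarithm in $\lambda$ is bounded by $8\langle|Y|^3e^{|Y|}\rangle\langle e^{|Y|}\rangle$, which has bounded mean. The main term is the same for both choices of $Y$. Replacing the summands one at a time in $\lambda^{-1}\log\sum_{\mathcal N}e^{\lambda H}$ gives
$$\big|\mathbb E\max_{\mathcal N}H-\sqrt P\,\mathbb E\max_{\mathcal N}G_{\xi_N}\big|\le CP\lambda^2+\lambda^{-1}n\log(3/\rho).$$
For $\lambda=\alpha^{-1/3}$ this is $o(\sqrt{NP})$.

By (8) and Dudley's bound, replacing $\mathcal N$ by the sphere changes the expected Gaussian maximum by at most $\eta(\rho)\sqrt n$. Taking $q=1-1/d$ in (8) shows that the coefficients of degree greater than $d$ sum to $O(d^{-1/2})$. By Dudley's bound again, deleting them costs at most $\eta(1/d)\sqrt n$. The remaining finitely many coefficients converge, so (7) applies to the truncation $\xi^{[d]}$.

It remains to let $d\to\infty$. Clearly $\inf\mathcal P(\cdot\,;\xi^{[d]})\le\inf\mathcal P(\cdot\,;\xi)$. Near-minimizers $\psi_d$ of the truncated problems have $\psi_d(0)$ bounded, because $\xi'(0)>0$. A subsequence converges pointwise on $[0,1)$, and Fatou's lemma gives the reverse inequality in the limit. ∎

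### 2.2 Training error

Let $f(x)=\arcsin(x)/2\pi$ and $r=|R|^2<1$. Since $\theta^2=(t\cdot v)^2$, integrating (6) gives, for every teacher,
$$\xi_R(q):=\int c_\theta(q)\,d\mu_t=f\big(r+(1-r)q\big)-f(r).$$
The number $x_0$ in (3) lies in $[1/\sqrt2,1)$, exceeds $r$, and satisfies
$$f'(x_0)=(x_0-r)f''(x_0),\qquad\kappa^2=f''(x_0).\tag{9}$$
Put $q_0=(x_0-r)/(1-r)$.

**Lemma 2.** *The function $\psi_*(q)=\xi_R''(\max(q,q_0))^{-1/2}$ minimizes $\mathcal P(\cdot\,;\xi_R)$. The minimum is*
$$e(R)=(x_0-r)\kappa+\int_{x_0}^1\sqrt{f''(x)}\,dx,\qquad\text{and}\qquad\nabla e(R)=-\kappa R.$$

This is a solution with full replica symmetry breaking, of the form found in [9, Proposition 2].

*Proof.* The function $(f'')^{-1/2}$ is decreasing on $(0,1)$, and its second derivative is
$$(f'')^{-1/2}\,\frac{3(1-2x^2)}{4x^2(1-x^2)^2}.$$
Since $x_0\ge1/\sqrt2$, the function $\psi_*$ is admissible. For any admissible $\psi$, the inequality $\psi/\psi_*^2+1/\psi\ge2/\psi_*$ gives
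$$2\mathcal P(\psi;\xi_R)-2\int_0^1\frac{dq}{\psi_*}\ \ge\ \xi_R'(0)\psi(0)+\int_0^{q_0}\big(\xi_R''(q)-\xi_R''(q_0)\big)\psi(q)\,dq.$$
The bracket in the last integral is non-positive and $\psi\le\psi(0)$. So the right side is at least $\psi(0)[\xi_R'(q_0)-q_0\xi_R''(q_0)]$, which vanishes by (9). Equality holds throughout for $\psi_*$, and $\int dq/\psi_*=e(R)$.

Differentiating (9) gives $(x_0-r)\,d\kappa/dr=\kappa/2$. Hence $de/dr=-\kappa/2$. ∎

Thus $e$ is strictly decreasing in $|R|$. It extends continuously by $0$ to $|R|=1$.

**Proposition 1.** *Under (2), even if the teacher's output law changes with $N$,*
$$\sup_{|R|\le1}\big|L(R)-PE(R)+\sqrt{NP}\,e(R)\big|=o_p(\sqrt{NP}).$$

*Proof.* For fixed $R$ in the open ball, use (4), Lemmas 1 and 2, and $\operatorname{Var}L(R)\le P$. If $(R,\sqrt{1-|R|^2})$ moves by at most $\rho$, so does $\mathbf J$ for every fixed $w$. By (5), the largest resulting change of $L(R)-PE(R)$ has mean at most $(\eta(\rho)+o(1))\sqrt{NP}$. A finite net of interior points completes the proof. ∎

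For later use, fix $t$ and the corresponding $\psi_*$, and define
$$Q(\theta)=-\frac12\int_0^1c_\theta'(q)\,\psi_*'(q)\,dq.$$
Near $q=1$ we have $\psi_*=O((1-q)^{3/4})$ and $\psi_*'=O((1-q)^{-1/4})$. So $Q$ is even and has a bounded continuous derivative. Integration by parts gives, for any law $\mu$ and bounded weight $b$,
$$\mathcal P\Big(\psi_*;\int b^2c_\theta\,d\mu\Big)=\int b^2Q\,d\mu+\frac12\int_0^1\frac{dq}{\psi_*}.\tag{10}$$
Write $\bar e(t)=e(R)$. By (10), the function $t'\mapsto\mathbb EQ(t'\cdot v)-\bar e(t')$ is minimal at $t'=t$. Therefore
$$\nabla\bar e(t)=\mathbb E[v\,Q'(t\cdot v)].\tag{11}$$

## 3 Response to additional examples

We now follow the cavity method [12] and ask how $M(H)$ changes when examples are added.

### 3.1 One example

Let $\mathcal C$ be the class of bounded functions $\Delta\ge0$ on $\mathbb R$ for which $\Delta\circ\Phi^{-1}$ is concave on $(0,1)$. It is closed under averaging. Concavity and the bound $\varphi(\theta)\le(1+|\theta|)\Phi(-|\theta|)$ give, for $\Delta\in\mathcal C$,
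$$\Delta(\theta)\ge\Phi(-|\theta|)\,\|\Delta\|_\infty,\qquad|\Delta'(\theta)|\le(1+|\theta|)\,\|\Delta\|_\infty.\tag{12}$$

**Lemma 3.** *For any fixed examples, with $H$ as in (4), the gain*
$$\theta\mapsto\mathbb E_zM\big(H+h_\theta(w\cdot z)\big)-M(H)$$
*belongs to $\mathcal C$ and is at most $1$.*

*Proof.* For a non-empty set $K\subset S^{n-1}$ put
$$D_K(\theta)=\Phi(\theta)-\mathbb P\big(\sup_{w\in K}w\cdot z\le\theta\big)\in[0,1].$$
We use an observation of Ylvisaker [13], see also [14]. For finite $K$, the density of the maximum at $\theta$, divided by $\varphi(\theta)$, equals
$$\sum_{w\in K}\mathbb P\Big(\big(w'-(w\cdot w')w\big)\cdot z\le(1-w\cdot w')\,\theta\ \text{ for all }w'\in K\Big).$$
This is non-decreasing in $\theta$, so $D_K\in\mathcal C$. General $K$ follows by monotone approximation.

For $\beta=\infty$, the function $H$ is integer-valued up to an additive constant. The gain is then $D_K$, where $K$ is the set of maximizers of $H$.

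For $\beta<\infty$, let $\langle\cdot\rangle$ be the Gibbs average for $H$. The gain is
$$\Phi(\theta)+\frac1\beta\,\mathbb E_z\log\Big(1-(1-e^{-\beta})\langle\mathbf 1\{w\cdot z\le\theta\}\rangle\Big)=\sum_{j\ge1}\frac{(1-e^{-\beta})^j}{j\beta}\,\big\langle D_{\{w^1,\dots,w^j\}}(\theta)\big\rangle,$$
where $w^1,w^2,\dots$ are independent Gibbs samples. The coefficients sum to $1$. ∎

Now let the number of examples be Poisson with mean $P$, with thresholds of law $\mu_t$. In this model let $F(t)=\mathbb EM(H)$, and let $\Delta_t\in\mathcal C$ be the mean gain. Put $\delta_t=\sqrt\alpha\,\Delta_t$.

**Lemma 4.** *Let $t$ range over a fixed bounded set.*

(a) *$\|\delta_t\|_\infty\le C$.*

(b) *If the segment $t_s=(1-s)t_0+st_1$ avoids $0$, then*
$$F(t_1)-F(t_0)=\sqrt{NP}\int_0^1(t_1-t_0)\cdot\mathbb E\big[-yv\,\delta_{t_s}'(-y\,t_s\cdot v)\big]\,ds.$$

(c) *With exactly $P$ examples, $\sup_t|L(R)-PE(R)+F(t)|=o_p(N)$.*

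*Proof.* (a) Write $h_i=h_{\theta_i}(w\cdot z_i)$. By Jensen's inequality, $M(H)-M(H-h_i)\le\langle h_i\rangle$, where for $\beta=\infty$ the average is evaluation at a maximizer. Mecke's formula [15] and (5) give
$$P\int\Delta_t\,d\mu_t=\mathbb E\sum_i\big[M(H)-M(H-h_i)\big]\le\mathbb E\max H\le C\sqrt{NP}.$$
Now apply the first inequality in (12).

(b) Fix the number of examples and average $M(H)$ over the $z_i$. By Lemma 3 and (12), the result is a locally Lipschitz function of the thresholds, with $i$th partial derivative bounded by $1+|\theta_i|$. For each $s$ the thresholds have a joint density. Rademacher's and Fubini's theorems therefore justify the chain rule along the segment.

The $i$th partial derivative is the derivative of the gain for the system without example $i$. Summing over $i$ by Mecke's formula gives (b), since $P/\sqrt\alpha=\sqrt{NP}$.

(c) Cover the range of $t$ by $O(P^k)$ balls of radius $1/P$. The free energy $L$ is non-decreasing in each threshold. On each ball it thus lies between the values $L^\pm$ obtained with the thresholds $\theta_i\pm|v_i|/P$, where $\theta_i$ is computed at the center.

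The derivative bound in (b) gives $\mathbb E(L^+-L^-)\le C$. The bounded differences inequality and a union bound then give $\sup_t|L-\mathbb EL|=O_p(\sqrt{P\log P})$. Poissonization costs $O(\sqrt P)$. Both errors are $o(N)$ by (2). ∎

### 3.2 A batch of examples

In the rest of this section $t_N\to t\ne0$, and we write $\mu_N=\mu_{t_N}$ and $\mu=\mu_t$. The density of $\mu_N$ is at most twice that of $t_N\cdot v$, and $\mu_N\to\mu$ weakly. Hence integrals of Borel functions of polynomial growth converge.

Fix a bounded interval $B$ with $\mu(B)>0$. For $s>0$ let
$$X_s(w)=\alpha^{-1/2}\sum_jh_{\theta_j}(w\cdot z_j),$$
where the $\theta_j$ form a Poisson process on $B$ of intensity $s\alpha\mu_N$. For $0<\sigma<1$, let $\tilde X$ be obtained from $X_1$, with the same examples, by replacing $h_\theta$ with
$$g_\theta(u)=\Phi(\theta)-\Phi\Big(\frac{\theta-\sqrt{1-\sigma^2}\,u}{\sigma}\Big).$$
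This function is centered and has covariance $c_\theta((1-\sigma^2)q)$. Uniformly in $\theta$, its first two derivatives are bounded and $\mathbb E(h_\theta-g_\theta)^2\le C\sigma$.

Consider a fixed number of points whose Gram matrix converges. By the central limit theorem, the values of $X_s$ and of $\tilde X$ at these points converge to Gaussian vectors with covariances
$$s\int_Bc_\theta(q)\,d\mu\qquad\text{and}\qquad\int_Bc_\theta((1-\sigma^2)q)\,d\mu.\tag{13}$$
The means of their maxima also converge, because the variances are bounded.

A batch has only $O(\alpha)$ examples in dimension $n\gg\alpha$, so this does not extend to the whole sphere. The next lemma gives a substitute on any set where the rough field $X_1$ has bounded expected maximum.

**Lemma 5.** *Fix $\ell,\lambda,\sigma>0$ with $\sigma<1$. Uniformly over finite sets $T\subset S^{n-1}$ with $\mathbb E\max_TX_1\le2\ell$, and over functions $A:T\to[-\ell,0]$,*
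$$\mathbb E\max_T(A+\lambda\tilde X)\le\mathbb E\max_T(A+X_{\lambda^2})+o(1).$$

*Proof.* It suffices to treat an arbitrary sequence of pairs $(T,A)$, and we may pass to subsequences. Fix a small $\rho$. Constants below do not depend on $\rho$ or $N$.

*Step 1: few cells.* Suppose that $T$ contains a fixed number $j$ of points at mutual distances at least $\rho/2$. By (6) and (13), the limiting increments of $X_1$ between them have variance at least $c\rho$. Sudakov's inequality gives $2\ell\ge c\sqrt{\rho\log j}$. So for large $N$ we can partition $T$ into $n_\rho$ cells of diameter at most $\rho$, with
$$\log n_\rho\le C/\rho.\tag{14}$$
In each cell $K$ choose a base point $w_0$ that maximizes $A$ on $K$.

*Step 2: each cell has small Gaussian width.* We claim that, for large $N$,
$$\omega(K):=\mathbb E\max_{w\in K}w\cdot z\le C\rho^{1/4}.\tag{15}$$

Put $\tau=\sqrt\rho$ and $u_j=w_0\cdot z_j$. In this step $\perp$ denotes the component orthogonal to $w_0$. Let $I=\{j:|u_j-\theta_j|\le\tau\}$. Its size $m$ is Poisson, with mean between $c\alpha\tau$ and $C\alpha\tau$. Define
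$$\zeta=m^{-1/2}\sum_{j\in I}z_j^\perp,$$
using a fresh Gaussian vector if $m=0$. Then $\zeta$ is standard Gaussian in $w_0^\perp$. It is independent of all the $(\theta_j,u_j)$ and of the examples outside $I$.

Let $w\in K$ maximize $w\cdot\zeta$, and call the maximum $S$. We have $S\ge0$, $\mathbb ES\ge\omega(K)-\rho$ and $\operatorname{Var}S\le\rho^2$. Let $w'$ be a copy of $w$ independent of everything else. Then $\mathbb EX_1(w')=0$, and the examples outside $I$ contribute equally to $\mathbb EX_1(w)$ and $\mathbb EX_1(w')$.

For $j\in I$, conditionally on $\zeta$ and $I$, the variable $w\cdot z_j-\theta_j$ has the law of $S/\sqrt m-U$, where
$$U=\theta_j-(w\cdot w_0)u_j-|w^\perp|\sqrt{1-1/m}\;G$$
and $G$ is an independent standard normal variable. The law for $w'$ is obtained by replacing $S$ with $|w^\perp|G'$, where $G'$ is another such variable.

Given $\theta_j$, the density of $u_j$ lies between $c/\tau$ and $C/\tau$ on $[\theta_j-\tau,\theta_j+\tau]$. Also $|w^\perp|\le\rho$ and $1-w\cdot w_0\le\rho^2/2$. So the density of $U$ is at most $C/\tau$ everywhere. Restricting to $|G|\le1$ shows that it is at least $c/\tau$ on $[0,\tau/2]$.

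Consequently, the probability that $w$ satisfies example $j\in I$ exceeds that for $w'$ by at least
$$\frac c\tau\,\mathbb E_\zeta\min\Big(\frac S{\sqrt m},\frac\tau2\Big)-\frac{C\rho}{\tau\sqrt m}.$$
Sum over $I$ and use the concentration of $m$. For large $N$,
$$2\ell\ge\mathbb EX_1(w)\ge\tau^{-1/2}\big(c\,\mathbb E\min(S,1)-C\rho\big).$$
Since $\min(\mathbb ES,1)\le\mathbb E\min(S,1)+\rho$, this proves (15) for small $\rho$.

*Step 3: the smooth field is nearly constant on all cells.* Let $Y_K=\max_{w\in K}(\tilde X(w)-\tilde X(w_0))$. Condition on the thresholds and on their number $m'$. Symmetrization and contraction give
$$\mathbb EY_K\le C\sqrt{m'/\alpha}\;\omega(K).$$
As a function of the Gaussian matrix $Z$ with rows $z_j$,
$$|\nabla Y_K|\le C\alpha^{-1/2}\Big(\rho\sqrt{m'}+\max_{w\in K}|Z(w-w_0)|\Big).$$
The last maximum is $\rho$-Lipschitz in $Z$. By Chevet's inequality, its mean is at most $C(\rho\sqrt{m'}+\omega(K))$. For bounded $p\ge2$, the Maurey–Pisier inequality [16] therefore gives
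$$\|Y_K-\mathbb EY_K\|_p\le C\sqrt p\,\big\||\nabla Y_K|\big\|_p\le C\rho\sqrt{p\,m'/\alpha}+o(1).$$
Take $p=2+\log n_\rho$, so that $n_\rho^{1/p}$ is bounded by an absolute constant. Averaging over $m'$ and using (14) and (15), we obtain
$$\mathbb E\max_KY_K\le C\rho^{1/4}+C\rho^{1/2}+o(1).$$

*Step 4: comparison.* Up to $\lambda$ times this error, $\mathbb E\max_T(A+\lambda\tilde X)$ is at most the expected maximum over the base points. At these points (13) applies. The limiting covariance of $X_{\lambda^2}$ minus that of $\lambda\tilde X$ is a power series in $q$ with non-negative coefficients, and hence is positive semidefinite. Jensen's inequality gives the required comparison for the Gaussian limits. Finally let $\rho\to0$. ∎

### 3.3 Identification of the gain

The gain from a batch is linear in its size. By Lemma 5, multiplying the size by $\lambda^2$ is at least as good as multiplying the smoothed field by $\lambda$. These two facts determine the gain.

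**Proposition 2.** *If $t_N\to t\ne0$, then*
$$\mathbb E\big[-yv\,\delta_{t_N}'(-y\,t_N\cdot v)\big]\to\nabla\bar e(t).$$

*Proof.* Write $\delta_N=\delta_{t_N}$. By Lemma 4(a) and (12), we may assume along a subsequence that $\delta_N\to\delta\in\mathcal C$ locally uniformly. For $B$ as above, put
$$\delta_B=\int_B\delta\,d\mu,\qquad Q_B=\int_BQ\,d\mu.$$
We first prove that $\delta_B=Q_B$.

All temperatures are treated together by the Gumbel representation. For $\beta=\infty$ let $V=0$. Otherwise take a Poisson process $(w_j,\gamma_j)$ of intensity $dw\,e^{-\gamma}d\gamma$, independent of the examples. Set $V(w_j)=\gamma_j/\beta$, and $V=-\infty$ elsewhere. For bounded $H$,
$$\mathbb P_V\big(\sup(H+V)\le x\big)=\exp\big(-e^{\beta(M(H)-x)}\big).$$
So $\mathbb E_V\sup(H+V)$ equals $M(H)$ plus a constant independent of $H$.

Let $H$ be the field of the Poisson model at $t_N$, independent of the batches, and put
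$$A=\alpha^{-1/2}\big(H+V-\sup(H+V)\big)\le0.$$

*Step 1: linearity.* For each fixed $s$,
$$\mathbb E\sup(A+X_s)\to s\,\delta_B.\tag{16}$$
Indeed, differentiation in the Poisson intensity shows that the left side equals
$$\int_0^s\!\!\int_B\sqrt\alpha\,\Delta^{(s')}\,d\mu_N\,ds'.$$
Here $\Delta^{(s')}$ is the mean gain when the intensity on $B$ is multiplied by $1+s'/N$.

If $m$ thresholds lie in $B$, the likelihood ratio for this change is $(1+s'/N)^me^{-s'\alpha\mu_N(B)}$. It equals $1+O(\varepsilon)+o(1)$ when $|m-P\mu_N(B)|\le\varepsilon N$. Under both laws, the complementary event has probability at most $2e^{-c\varepsilon^2N/\alpha}$, which is $o(\alpha^{-1/2})$ by (2).

Every gain lies in $[0,1]$, and $\Delta^{(0)}\le C/\sqrt\alpha$. Letting $\varepsilon\to0$ gives $\sqrt\alpha\,(\Delta^{(s')}-\Delta^{(0)})\to0$ uniformly. This proves (16).

*Step 2: the batch at the optimum.* Let $H'=H+\sqrt\alpha X_1$, and let $H'_B$ be the sum of its terms with thresholds in $B$. Choose a maximizer $\hat w$ of $H'+V$ as a measurable function of $V$ and the pooled examples. For $|\varepsilon|<1$,
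$$\varepsilon\,\mathbb EH_B'(\hat w)\le\mathbb EM(H'+\varepsilon H'_B)-\mathbb EM(H').$$
By Lemmas 1 and 2 and (10), the right side is at most $\sqrt{NP}\,[(2\varepsilon+\varepsilon^2)Q_B+o(1)]$. Both signs of $\varepsilon$ are allowed, so $\mathbb EH'_B(\hat w)/\sqrt{NP}\to2Q_B$.

Given $V$ and the pooled examples, each example with threshold in $B$ belongs to the batch independently, with probability $\alpha/(P+\alpha)=1/(N+1)$. Since $(N+1)\sqrt\alpha\sim\sqrt{NP}$,
$$\mathbb EX_1(\hat w)\to2Q_B,\qquad\text{and so}\qquad\mathbb EA(\hat w)\to\delta_B-2Q_B\tag{17}$$
by (16). The same conditioning, with (5) applied to $h-g$ and to $g$, gives
$$|\mathbb E\tilde X(\hat w)-2Q_B|\le\eta(\sigma)+o(1),\qquad\mathbb E\tilde X(\hat w)^2\le C.\tag{18}$$
For the second bound, note that the conditional variance of $\tilde X(\hat w)$ has mean at most $1$, while its conditional mean is bounded in $L^2$.

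*Step 3: change of scale.* Fix $0<\lambda<2$ and $\ell\ge1$. Let $w_0$, chosen as a function of $A$, satisfy $A(w_0)=0$. Evaluation at $w_0$ shows that $\mathbb E[\sup(A+X_s)\mid A]\ge0$ for all $s$. Define
$$\mathcal G_1=\big\{\mathbb E[\sup(A+X_1)\mid A]\le\ell\big\},\qquad\mathcal G=\mathcal G_1\cap\{A(\hat w)\ge-\ell\}.$$
By (16), (17) and Markov's inequality, $\mathbb P(\mathcal G^c)\le C/\ell$. With $T=\{A\ge-\ell\}$, we have pointwise
$$A(\hat w)+\lambda\tilde X(\hat w)\le\mathbf 1_{\mathcal G_1}\sup_T(A+\lambda\tilde X)+\lambda\mathbf 1_{\mathcal G^c}\big(|\tilde X(\hat w)|+|\tilde X(w_0)|\big).$$

On $\mathcal G_1$ we have $\mathbb E[\sup_TX_1\mid A]\le2\ell$. So Lemma 5 applies conditionally to every finite subset of $T$, and to $T$ itself by monotone approximation. Taking expectations and using the Cauchy–Schwarz inequality,
$$\mathbb EA(\hat w)+\lambda\,\mathbb E\tilde X(\hat w)\le\mathbb E\sup(A+X_{\lambda^2})+C\ell^{-1/2}+o(1).$$
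Insert (16)–(18), then let $\ell\to\infty$ and $\sigma\to0$. The result is
$$2(\lambda-1)Q_B\le(\lambda^2-1)\,\delta_B.$$
Letting $\lambda\to1$ from both sides gives $\delta_B=Q_B$.

*Step 4: derivatives.* Since $B$ was arbitrary, $\delta=Q$ holds $\mu$-almost everywhere. Two locally Lipschitz functions have equal derivatives Lebesgue-almost everywhere on the set where they agree. As $\mu$ has a density, $\delta'=Q'$ holds $\mu$-almost everywhere.

Concavity gives $\delta_N'\to\delta'$ Lebesgue-almost everywhere, and $|\delta_N'|\le C(1+|\theta|)$. By the domination of the densities,
$$\int|\delta_N'-Q'|^2d\mu_N\le2\int|\delta_N'-\delta'|^2d\mu_N+2\int|\delta'-Q'|^2d\mu_N\to0.$$
We may therefore replace $\delta'_N$ by $Q'$ in the statement. Since $Q'$ is odd, $-yv\,Q'(-y\,t\cdot v)=v\,Q'(t\cdot v)$. Equation (11) identifies the limit, which does not depend on the subsequence. ∎

## 4 Learning curves

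### 4.1 General teachers

*Proof of Theorem 1.* We first show that $\hat R\to R_*$. By Proposition 1, uniformly in $R$,
$$\frac{L(R)-L(R_*)}{\sqrt{NP}}=\sqrt\alpha\,\big(E(R)-\epsilon_{\min}\big)+e(R_*)-e(R)+o_p(1).$$
By (I), every other minimizer of $E$ has a smaller value of $e$. By compactness, the right side is at least $c+o_p(1)$ outside any fixed neighborhood of $R_*$, for some $c>0$. This settles $\beta=\infty$.

For finite $\beta$, the density of $\hat R$ is proportional to
$$(1-|R|^2)^{(n-2)/2}e^{-\beta L(R)}.\tag{19}$$
The ball $|R-R_*|\le\alpha^{-1/2}$ has mass at least $e^{-CN}$ under the uniform law of $\mathbf J$. On this ball, $L(R)-L(R_*)=o_p(\sqrt{NP})$. So, with probability tending to $1$, the Gibbs mass outside the fixed neighborhood is at most $\exp(CN-c\beta N\sqrt\alpha/2)$. This tends to $0$ by (2).

Hence there are deterministic balls $U_N$ centered at $R_*$, with radii tending to $0$ more slowly than $\alpha^{-1/2}$, such that $\mathbb P(\hat R\in U_N)\to1$. Proposition 2 holds along every sequence $t_N\to t_*$, where $t_*$ corresponds to $R_*$. Together with Lemmas 2 and 4(b), it gives, uniformly on $U_N$,
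$$F(t)-F(t_*)=\sqrt{NP}\,\big(-\kappa R_*+o(1)\big)\cdot(R-R_*).$$

Write $R=R_*+u/\sqrt\alpha$. Lemma 4(c) and Taylor's formula for $E$ give, uniformly on $U_N$,
$$\frac{L(R)-L(R_*)}N=\frac12\,u\cdot\Lambda u+\kappa R_*\cdot u+o_p(1)\,(1+|u|^2).\tag{20}$$
The quadratic has its unique minimum at $u_*=-\kappa\Lambda^{-1}R_*$. For $\beta=\infty$, it follows that $\sqrt\alpha(\hat R-R_*)\to u_*$.

For finite $\beta$, the logarithm of the first factor in (19) varies by $O(N|u|/\sqrt\alpha)=o(\beta N)|u|$. It is absorbed in the error of (20). Since $\beta N\to\infty$, Laplace's method gives the same limit. A last Taylor expansion gives $\alpha(\epsilon_g-\epsilon_{\min})\to\frac12u_*\cdot\Lambda u_*$. ∎

### 4.2 The reversed wedge

For the reversed wedge, (1) gives
$$E'(R)=-\frac{1-2e^{-a^2/(2(1-R^2))}}{\pi\sqrt{1-R^2}}.$$
If $a^2\ge2\log2$, then $E$ is decreasing. If $0<a^2<2\log2$, its local minima are $R=1$ and
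$$R_*=-\sqrt r,\qquad r=1-\frac{a^2}{2\log2},\qquad\text{with}\qquad E''(R_*)=\frac{2\sqrt r\,\log2}{\pi(1-r)^{3/2}}.$$
The difference $\Gamma(a)=E(R_*)-E(1)$ has derivative
$$\Gamma'(a)=4\varphi(a)\,\Phi\big(\sqrt{2\log2-a^2}\big)>0.$$
It changes sign at the critical width $a_{c2}\approx0.8$ found in [1].

**Theorem 2.** *Under (2), the learning curve is classified as follows.*

- ***Narrow wedge, $0<a\le a_{c2}$.*** *In probability, $\alpha(\epsilon_g-\epsilon_{\min})\to C(a)$, where*
$$C(a)=\frac1{8\log2}\sqrt{\frac r{x_0}}\,\Big(\frac{1+2x_0}{1+x_0}\Big)^{3/2}.$$
- ***Wide wedge, $a>a_{c2}$, with $\beta=\infty$.*** *With probability tending to $1$, $\epsilon_g-\epsilon_{\min}\le C/\alpha$ for an absolute constant $C$.*
- ***Near-critical wedge, $a=a_N\downarrow a_{c2}$, with $\beta=\infty$.*** *Put*
$$\alpha_{\rm th}=\big(e(R_*)/\Gamma(a)\big)^2,$$
*which is asymptotic to a positive constant times $(a-a_{c2})^{-2}$. If $\limsup\alpha/\alpha_{\rm th}<1$, then $\hat R-R_*\to0$ in probability. If $\liminf\alpha/\alpha_{\rm th}>1$, then $\hat R\to1$ in probability.*

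*Proof.* In the first case (I) holds, including at $a=a_{c2}$. Theorem 1 gives the limit $\kappa^2r/(2E''(R_*))$. The identity $1-r=(1-x_0)(1+2x_0)/x_0$ reduces it to $C(a)$.

The second case is a standard localization argument. By Proposition 1, the angle $\vartheta$ between the trained student and $\mathbf J^0$ tends to $0$. The student $\mathbf J^0$ is correct when $|v|<a$ and wrong when $|v|>a$. Consider students with $\vartheta\in[s,2s]$, where $s=2^jC_0/\alpha$ is small.

Such a student errs on every example with $|v|\le s$ and $w\cdot z<-1$. Apply (5) and the bounded differences inequality to the examples with $|v|\le s$. If $C_0$ is a large absolute constant, there are at least $cPs$ of these new errors for all $w$, except with probability $2e^{-cPs}$. These probabilities sum to $o(1)$ over $j\ge0$.

The student can correct an error of $\mathbf J^0$ only if $|w\cdot z|\ge a\cot\vartheta$. With probability tending to $1$, $\sum_i(w\cdot z_i)^2\le4P$ for all $w$. So it corrects at most $CPs^2/a^2$ errors, which is less than $cPs$ for small $s$. Hence every minimizer has $\vartheta<C_0/\alpha$, and $\epsilon_g-\epsilon_{\min}\le\vartheta/\pi$.

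In the third case, Proposition 1 confines $\hat R$ to shrinking neighborhoods of $R_*$ and $1$. It also shows that the minimum of $L$ on the first, minus its minimum on the second, equals
$$\sqrt{NP}\,\big(\sqrt\alpha\,\Gamma(a)-e(R_*)+o_p(1)\big).$$
The sign of this quantity decides between the two. ∎

Since $r<x_0<1$, we have $C(a)<(3/2)^{3/2}/(8\log2)\approx0.331$. This value is approached as $a\to0$, while $C(a_{c2})\approx0.25$. For comparison, the replica value for the learnable rule, quoted in [1], is $0.624/\alpha$. Thus a narrow wedge does not slow the approach to the best possible error.

## 5 Remarks

The exponent $2/3$ was derived in [1, 2] under replica symmetry. That ansatz makes the training error at fixed overlap fall below $E(R)$ by an amount of order $\alpha^{-1/3}$, whereas the true amount is $e(R)\alpha^{-1/2}$. Kabashima and Inoue [2] noted that the solution is unstable and supported its exponent with a low-dimensional model.

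In fixed dimension, $2/3$ is indeed the usual exponent for error minimization [4, 5]. In growing dimension, the bound of [6] for a unique optimal student is of order $(\log\alpha/\alpha)^{1/3}$ in distance. Here the same type of argument, based on (5) alone, gives only $(\log\alpha/\alpha)^{2/3}$ for the excess error. The difference is that our optimal students form a sphere of dimension $N-k-1$. A student can already fit the fluctuations of the sample along that sphere. Moving a distance $d$ away from it gains an amount proportional to $d$, rather than to $\sqrt d$.

Variational formulas for the free energy of the spherical perceptron at fixed $\alpha$ have recently been obtained; see [17] and the account in [18]. Algorithmic thresholds for non-convex risk minimization are studied in [19]. Our proof uses none of these results. Its only input from spin glass theory is (7), and it allows $\alpha$ to grow with $N$.

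The inputs in [1] are uniform on a sphere. Normalizing a Gaussian input changes the reversed-wedge label with probability $O(N^{-1/2})$. This changes $L$ by $O_p(\alpha\sqrt N)$ and $E$ by $O(N^{-1/2})$, uniformly in $R$. The proof tolerates errors $o_p(N)$ in $L$. So the law $C(a)/\alpha$ also holds for spherical inputs when $\alpha=o(\sqrt N)$, and in particular in the limit considered in [1].

We do not claim that the range $\alpha\ll N/\log N$ is optimal. We have not determined the coefficient for wide wedges, nor the learning curve for general teachers whose optimum lies on $|R|=1$. The results concern the outputs of the two algorithms and say nothing about the time needed to compute them.

## References

1. J. Inoue, H. Nishimori and Y. Kabashima, A simple perceptron that learns non-monotonic rules, arXiv:cond-mat/9708096.
2. Y. Kabashima and J. Inoue, Learning of non-monotonic rules by simple perceptrons, J. Phys. A 31 (1998).
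3. T. L. H. Watkin and A. Rau, Learning unlearnable problems with perceptrons, Phys. Rev. A 45 (1992).
4. J. Kim and D. Pollard, Cube root asymptotics, Ann. Statist. 18 (1990).
5. Y. Kabashima and S. Shinomoto, Learning curves for error minimum and maximum likelihood algorithms, Neural Comput. 4 (1992).
6. D. Mukherjee, M. Banerjee and Y. Ritov, Optimal linear discriminators for the discrete choice model in growing dimensions, arXiv:1903.10063.
7. E. Giné and A. Guillou, On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals, Ann. Inst. H. Poincaré Probab. Statist. 37 (2001).
8. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer (1991).
9. W.-K. Chen and A. Sen, Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models, Commun. Math. Phys. 350 (2017), arXiv:1512.08492.
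10. A. Jagannath and I. Tobasco, Low temperature asymptotics of spherical mean field spin glasses, Commun. Math. Phys. 352 (2017).
11. S. Chatterjee, A generalization of the Lindeberg principle, Ann. Probab. 34 (2006).
12. M. Mézard, The space of interactions in neural networks: Gardner's computation with the cavity method, J. Phys. A 22 (1989).
13. D. Ylvisaker, A note on the absence of tangencies in Gaussian sample paths, Ann. Math. Statist. 39 (1968).
14. V. Chernozhukov, D. Chetverikov and K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, Probab. Theory Relat. Fields 162 (2015).
15. G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017).
16. G. Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Math. 1206, Springer (1986).
17. OpenAI, The free energy of the spherical random perceptron, preprint, github.com/openai/math (2026).
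18. H.-B. Chen and J.-C. Mourrat, On Hamilton–Jacobi equations and perceptron models, arXiv:2611.20870.
19. A. Montanari and K. Zhou, Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model, arXiv:2606.28573.
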